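# Sharp bounds for the dependence uncertainty spread of products

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the length $\Delta$ of the range of $\mathbb E[X_1\cdots X_d]$ over all couplings of given marginals with finite $d$th moments. This range is contained in $[-B,B]$, where $B$ is the expected product of the comonotonic absolute values, and earlier work characterizes when the endpoints are attained. We ask how much of $[-B,B]$ the range must fill in general. If at least three marginals have mean zero, then $\Delta\ge B$, whatever the dimension and the other marginals. Two centred marginals give $\Delta\ge\frac89B$, and one gives no positive constant. Both constants are optimal. When only the probabilities of a positive sign are prescribed, we determine the best constant explicitly. It equals one exactly when the vector of these probabilities lies in both the even- and the odd-parity polytope. For three or more marginals, all centred, the normalized upper and lower bounds fill a triangle, up to closure. In particular, the length of the feasible range of coskewness is always known within a factor of two from a single one-dimensional integral.

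## 1 Introduction

When the marginal distributions of a random vector are specified and its copula is not, a mixed moment is determined only up to an interval. The length of this interval, called the dependence uncertainty spread, measures how much the missing information matters. For marginals $F_1,\dots,F_d$, we write

$$
m=\inf\{\mathbb E[X_1\cdots X_d]:X_i\sim F_i\},\qquad
M=\sup\{\mathbb E[X_1\cdots X_d]:X_i\sim F_i\},\qquad \Delta=M-m .
$$

For standardized marginals, $\Delta$ is the length of the feasible range of correlation when $d=2$, and of coskewness when $d=3$.

The endpoints are classical for $d=2$. For nonnegative marginals, $M$ is attained by the comonotonic coupling (Tchen, 1980; Puccetti and Wang, 2015). The minimum is harder; explicit solutions for uniform marginals appear in Wang and Wang (2011), Bignozzi and Puccetti (2015), and Gladkov and Zimin (2020). A trivariate example with signed marginals is solved by Moameni and Pass (2017, Example 4.4).

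For general signed marginals, Bernard et al. (2023) establish the universal bounds

$$
-B\le m\le M\le B,\qquad B:=\int_0^1\prod_{i=1}^dG_i^{-1}(u)\,\mathrm du, \tag{1}
$$

where $G_i$ is the distribution function of $|X_i|$. They show that both bounds are attained for marginals symmetric about zero. Under a regularity assumption, Blier-Wong and Chen (2026) characterize attainability. Both bounds are attained if and only if, at almost every magnitude level, the conditional probabilities of a positive sign form a point of both parity polytopes. This condition is restrictive. It fails, for instance, for identical centred exponential marginals, and for three identical normal marginals with any nonzero mean. The same authors divide by $\Delta$ to define a standardized coskewness, and approximate $\Delta$ numerically when the condition fails.

In this paper, we ask how wrong the universal bounds can be. Neither is reliable on its own: for centred marginals, either $M/B$ or $m/B$ can be arbitrarily close to zero. The number $B$ ignores the signs, and there are $2^d$ sign patterns to coordinate, so one might expect $\Delta/B$ to deteriorate with $d$. We show that it does not. With three centred marginals, the two errors $B-M$ and $m+B$ add up to at most $B$.

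We obtain three main results.

First, we find the best constant in $\Delta\ge cB$ for every prescribed vector of sign probabilities (Theorem 1). The constant is one exactly on the intersection of the two parity polytopes. The condition that gives $\Delta=2B$ when it holds at every level therefore gives $\Delta\ge B$ when it holds only on average.

Second, we find the best constant under mean constraints (Theorem 2). It is $0$, $8/9$ or $1$ when one, two or three marginals are required to be centred.

Third, we determine the closure of the set of pairs $(M/B,-m/B)$ for $d\ge3$ centred marginals (Theorem 3). No continuity or support assumption is needed in any of these results.

We are not aware of an earlier general lower bound on $\Delta$ in terms of $B$. Reverse rearrangement inequalities such as that of Bourin (2006) concern two positive sequences with bounded ratios. Our proofs use duality for marginal problems (Kellerer, 1984) and exchanges of blocks of coordinates, which also underlie the algorithm of Bernard et al. (2023). The new step is to treat the dual solutions for $M$ and $m$ together. Their sum can fall below $|x_1\cdots x_d|$ in at most two orthants, and any such deficit forces a surplus elsewhere.

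Section 2 fixes notation and recalls the parity polytopes. Section 3 develops the dual inequalities and treats prescribed sign probabilities. Section 4 treats centred marginals, Section 5 applies the results to coskewness, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Background and preliminaries

### 2.1 Notation and approximation

Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$, and every marginal has a finite $d$th absolute moment. For $x,y\in\mathbb R^d$, set

$$
\Pi(x)=x_1\cdots x_d,\qquad V(x)=|\Pi(x)|,\qquad D(x,y)=\{i:x_iy_i<0\}.
$$

We write $|x|=(|x_1|,\dots,|x_d|)$ and $\mathbf 1=(1,\dots,1)$, and compare vectors coordinatewise. The following fact is classical (Tchen, 1980; see Lemma 1 of Blier-Wong and Chen, 2026).

**Lemma 1.** *The maximum of $\mathbb E[V(X)]$ over all couplings is $B$. It is attained when $|X_i|=G_i^{-1}(U)$ for all $i$, with $U$ uniform on $(0,1)$.*

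Such a coupling always exists, since the sign of $X_i$ can be drawn from its conditional law given $|X_i|$. We call it *absolutely comonotonic*. The next lemma reduces our inequalities to finitely supported marginals.

**Lemma 2.** *Let $X_i\sim F_i$ and $X_i'\sim F_i'$ have $L^d$ norms at most $C$, with $\|X_i-X_i'\|_d\le\varepsilon$ for all $i$. Replacing every $F_i$ by $F_i'$ changes each of $m$, $M$ and $B$ by at most $dC^{d-1}\varepsilon$.*

*Proof.* Extend any coupling $X$ of the $F_i$ by drawing each $X_i'$ from its conditional law given $X_i$. Replacing one factor at a time and applying Hölder's inequality gives $\mathbb E|\Pi(X)-\Pi(X')|\le dC^{d-1}\varepsilon$. The same argument applies with the two families interchanged. For $B$, use Lemma 1. ∎

### 2.2 Parity polytopes

The polytope $P_d^+$ (resp. $P_d^-$) is the convex hull of the vectors $(\mathbb 1_{\{s_i=1\}})_{i\in[d]}$, where $s\in\{-1,1\}^d$ has $\Pi(s)=1$ (resp. $\Pi(s)=-1$). For $p\in[0,1]^d$, let

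$$
\delta_s(p)=\sum_{i:\,s_i=1}(1-p_i)+\sum_{i:\,s_i=-1}p_i .
$$

By Jeroslow (1975), $p\in P_d^\pm$ if and only if $\delta_s(p)\ge1$ for every $s$ with $\Pi(s)=\mp1$. Hence

$$
p\in P_d^+\cap P_d^-\iff\sum_{i=1}^d\min\{p_i,1-p_i\}\ge1 . \tag{2}
$$

We call $p$ a *sign-probability vector* of the marginals if $\mathbb P(X_i>0)\le p_i\le\mathbb P(X_i\ge0)$ for all $i$. It is unique when there are no atoms at zero. In the setting of Blier-Wong and Chen (2026), it is the average over the magnitude level of their sign-bias vector.

## 3 Sharp spread bounds

In Sections 3.1 and 3.2, each $F_i$ has finite support $A_i\subset\mathbb R\setminus\{0\}$, and $A=A_1\times\cdots\times A_d$.

### 3.1 Dual potentials and exchange inequalities

A function on $A$ is *separable* if it has the form $\sum_i\varphi_i(x_i)$. Its expectation is the same under all couplings. By linear programming duality, there are separable functions $\varphi^+$ and $\varphi^-$ on $A$ such that

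$$
\varphi^+\ge\Pi,\qquad \varphi^-\ge-\Pi,\qquad \mathbb E[\varphi^+(X)]=M,\qquad \mathbb E[\varphi^-(X)]=-m .
$$

Define

$$
h=\varphi^++\varphi^-,\qquad k=h-V .
$$

Then $h\ge0$ and $k\ge-V$. Every coupling has $\mathbb E[h(X)]=\Delta$, and an absolutely comonotonic coupling has

$$
\mathbb E[k(X)]=\Delta-B . \tag{3}
$$

Multiplying one coordinate by $\lambda\ne0$ multiplies $h$, $k$ and $V$ by $|\lambda|$, and interchanges the roles of $\varphi^+$ and $\varphi^-$ if $\lambda<0$. We may therefore *normalize* any chosen point of $A$ to be $\mathbf 1$.

A *negative partition* for $y\in A$ is a partition of $[d]$ into $\ell\ge1$ blocks on which the products of the coordinates of $y$ are negative. We denote these products by $-\rho_1,\dots,-\rho_\ell$.

**Lemma 3.** *Suppose $\mathbf 1,y\in A$. In (a)–(c), fix a negative partition for $y$ with $\ell$ blocks.*

*(a) We have $\varphi^-(y)+(\ell-1)\varphi^-(\mathbf 1)\ge\rho_1+\dots+\rho_\ell$.*

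*(b) If $\ell=2$, then $k(\mathbf 1)+k(y)\ge\rho_1+\rho_2$.*

*(c) If $\ell=3$ and $e=\rho_1\rho_2+\rho_1\rho_3+\rho_2\rho_3$, then*

$$
\varphi^+(\mathbf 1)+\varphi^+(y)\ge\frac{1+e}2,\qquad k(\mathbf 1)+k(y)\ge\frac{e-3}2 .
$$

*(d) If $y_i=-r$ is the only negative coordinate of $y$, then $k(\mathbf 1)+k(y)\ge V(y)/r-r-2$.*

*Proof.* Let $y^a$ agree with $y$ on block $a$ and with $\mathbf 1$ elsewhere. Separability gives $\varphi^-(y)+(\ell-1)\varphi^-(\mathbf 1)=\sum_a\varphi^-(y^a)$, and $\varphi^-(y^a)\ge\rho_a$. This proves (a).

For (b), add $\varphi^+(\mathbf 1)+\varphi^+(y)\ge1+V(y)$ to (a).

For (c), let $\bar y^a$ agree with $\mathbf 1$ on block $a$ and with $y$ elsewhere. Then

$$
2\varphi^+(\mathbf 1)+2\varphi^+(y)=\varphi^+(\mathbf 1)+\sum_{a=1}^3\varphi^+(\bar y^a)\ge1+e .
$$

Adding $\varphi^-(\mathbf 1)+\varphi^-(y)\ge V(y)-1$ to half of this inequality gives the bound on $k$.

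For (d), exchanging coordinate $i$ between $\mathbf 1$ and $y$ gives $\varphi^+(\mathbf 1)+\varphi^+(y)\ge V(y)/r-r$. Add $\varphi^-(\mathbf 1)+\varphi^-(y)\ge V(y)-1$ again. ∎

It follows that two points whose signs differ in at least two coordinates compensate each other.

**Lemma 4.** *Let $x,y\in A$ satisfy $j:=|D(x,y)|\ge2$ and $V(x)\le V(y)$, and put $t=(V(y)/V(x))^{1/j}$.*

*(a) We have $k(x)+k(y)\ge V(y)/t-V(x)\ge0$.*

*(b) If $\Pi(x)>0$, then $\varphi^+(x)+\varphi^+(y)\ge V(x)$.*

*(c) If $|x|\le|y|$ and $i\in D(x,y)$, then $|y_i|\,k(x)+|x_i|\,k(y)\ge0$.*

### 3.2 Orthant deficits

For $s\in\{-1,1\}^d$, define the *deficit* of the orthant $s$ by

$$
\alpha_s=\max\bigl(\{0\}\cup\{-k(x):x\in A,\ D(x,s)=\emptyset\}\bigr).
$$

**Proposition 1.** *At most two deficits are positive. If there are two, their sign vectors differ in exactly one coordinate. Moreover,*

$$
k(y)\ge\sum_s\alpha_s\bigl(|D(y,s)|-1\bigr)\qquad\text{for all }y\in A. \tag{4}
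$$

This explains the role of the parity polytopes. Since $\mathbb E|D(X,s)|=\delta_s(p)$, taking expectations in (4) and using (3) gives

$$
\Delta-B\ge\sum_s\alpha_s\bigl(\delta_s(p)-1\bigr). \tag{5}
$$

The right-hand side is a nonnegative combination of the slacks in the inequalities that define $P_d^+$ and $P_d^-$.

### 3.3 Prescribed sign probabilities

We now return to arbitrary marginals. For $p\in[0,1]^d$, let $q_1\ge\dots\ge q_d$ be the numbers $\min\{p_i,1-p_i\}$ in decreasing order, and set

$$
c(p)=\min\left\{1,\ \frac{q_2+\dots+q_d}{1-q_1}\right\}.
$$

**Theorem 1.** *If the marginals have sign-probability vector $p$, then*

$$
c(p)\,B\le\Delta\le2B .
$$

*For every $p\in[0,1]^d$, the first inequality is an equality for some such marginals with $B>0$. In particular, $\Delta\ge B$ holds for all marginals with sign-probability vector $p$ if and only if $p\in P_d^+\cap P_d^-$.*

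Up to changes of sign, the extremal marginals are Bernoulli. The bounds of Fréchet (1935) for an intersection of events thus describe the worst case among all real marginals. The formula for $c(p)$ has two immediate consequences.

**Corollary 1.** *(a) If zero is a median of at least two marginals, then $\Delta\ge B$.*

*(b) If $X_i\sim F$ for all $i$ and $q=\min\{\mathbb P(X_1\le0),\mathbb P(X_1\ge0),1/2\}$, then*

$$
\Delta\ge\min\left\{1,\frac{(d-1)q}{1-q}\right\}\mathbb E|X_1|^d .
$$

*The constant equals one when $q\ge1/d$.*

**Example 1.** For identical $\mathrm N(\mu,\sigma^2)$ marginals, $\Delta\ge\mathbb E|X_1|^d$ whenever $|\mu|/\sigma\le\Phi^{-1}(1-1/d)$. For $d=3$, this covers $|\mu|/\sigma\le0.43$, although both universal bounds are attained only when $\mu=0$.

## 4 Centred marginal distributions

A centred random variable can be positive with arbitrarily small probability. Hence $c(p)$ can be arbitrarily small for centred marginals, and Theorem 1 gives no uniform bound for them. Nevertheless, the following holds.

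**Theorem 2.** *(a) If $d\ge3$ and at least three marginals have mean zero, then $\Delta\ge B$.*

*(b) If $d\ge2$ and at least two marginals have mean zero, then $\Delta\ge\frac89B$.*

*Both constants are optimal in every dimension in which they apply, and the constant in (a) remains optimal when all marginals are centred. No positive constant is valid if only one marginal is required to be centred.*

The proof reduces an absolutely comonotonic coupling to at most four atoms. If $k$ has negative expectation, Lemma 4 forces the sign vectors of these atoms to form a path or a star in the cube. Each configuration can then be estimated directly.

**Example 2.** Let $X_1=\mathbb 1_{E_1}-\varepsilon$ and $X_2=\mathbb 1_{E_2}-\frac14$, where $\mathbb P(E_1)=\varepsilon<\frac14=\mathbb P(E_2)$. Let all other variables equal $1$. The expected product is $\mathbb P(E_1\cap E_2)-\varepsilon/4$, so $\Delta=\varepsilon$. Taking $E_1\subset E_2$ gives

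$$
B=\tfrac34\varepsilon(1-\varepsilon)+\tfrac34\varepsilon\left(\tfrac14-\varepsilon\right)+\tfrac3{16}\varepsilon=\tfrac98\varepsilon-\tfrac32\varepsilon^2 .
$$

Thus $\Delta/B\to8/9$ as $\varepsilon\to0$. If instead $X_1$ is a fair sign and all other variables equal $1$, then $\Delta=0$ and $B=1$.

For $d\ge3$, there is no further closed constraint on the two normalized endpoints.

**Theorem 3.** *Let $d\ge3$. As $F_1,\dots,F_d$ range over centred marginals with $B>0$, the closure of the set of pairs $(M/B,-m/B)$ is the triangle*

$$
\{(a,b):a\le1,\ b\le1,\ a+b\ge1\}.
$$

**Remark 1.** Requiring densities does not improve the constants in Theorem 2 or shrink the triangle. By Lemma 2, one may add a small independent centred normal variable to each marginal.

## 5 Application to coskewness measurement

Let $X_1,X_2,X_3$ be nondegenerate with finite third moments, and let $Y_i=(X_i-\mu_i)/\sigma_i$ be their standardizations. The coskewness $S=\mathbb E[Y_1Y_2Y_3]$ has sharp bounds $\underline S$ and $\overline S$ over all couplings. Let $B_S$ be the integral in (1) for the marginals of the $Y_i$. The standardized coskewness of Blier-Wong and Chen (2026) maps $[\underline S,\overline S]$ affinely onto $[-1,1]$:

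$$
SS=\frac{2S-\underline S-\overline S}{\overline S-\underline S}.
$$

**Corollary 2.** *For all such marginals,*

$$
B_S\le\overline S-\underline S\le2B_S,\qquad \max\{\overline S,-\underline S\}\ge\frac{B_S}2 ,
$$

*and these constants are optimal. If two couplings have coskewness $S\le S'$, their standardized values satisfy*

$$
\frac{S'-S}{B_S}\le SS'-SS\le\frac{2(S'-S)}{B_S}.
$$

*Proof.* Apply Theorems 2 and 3 to the $Y_i$. Rescaling the marginals does not change the ratios in Theorem 3, so the unit-variance constraint does not affect optimality. The last display follows from $SS'-SS=2(S'-S)/(\overline S-\underline S)$. ∎

For identical marginals, $B_S=\mathbb E|Y_1|^3\ge1$, so the feasible range of coskewness has length at least one. For exponential marginals, its length is at least $12/\mathrm e-2\approx2.41$. Corollary 2 also applies to empirical marginals. It therefore provides a check on numerical approximations: a computed range shorter than $B_S$ cannot be the full range.

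## 6 Conclusion

We have shown that the range of an expected product fills at least half of the universal interval $[-B,B]$ when three marginals are centred, when two have median zero, or when the sign-probability vector lies in both parity polytopes. We have also found the optimal fraction for two centred marginals and for every prescribed sign-probability vector.

These results control the spread and do not determine $m$ or $M$ separately. Since the proofs are dual, they also do not exhibit two couplings whose expected products differ by the guaranteed amount. Constructing such couplings explicitly, and finding the best constants when the means are small but nonzero, are natural next questions.

## Appendix A. Omitted proofs

### Proof of Lemma 4

Normalize $x=\mathbf 1$ and write $R=V(y)=t^j$, so that $t\ge1$. Choose a negative partition for $y$ with $j$ blocks, each containing one negative coordinate. Order the blocks so that $\rho_1\le\dots\le\rho_j$.

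If $j$ is even, merge blocks $2,\dots,j$. Since $\rho_1\le t$, Lemma 3(b) gives $k(\mathbf 1)+k(y)\ge R/\rho_1\ge R/t$. Also $\varphi^+(\mathbf 1)+\varphi^+(y)\ge1+R$. This proves (a) and (b) in the even case.

If $j$ is odd, merge blocks $3,\dots,j$ and put $u=\sqrt{\rho_1\rho_2}$. Then $u\le t\le R^{1/3}$. The function $u\mapsto u^2+2R/u$ is decreasing on $(0,R^{1/3}]$, so

$$
e=\rho_1\rho_2+(\rho_1+\rho_2)\frac R{\rho_1\rho_2}\ge u^2+\frac{2R}u\ge t^2+\frac{2R}t\ge1+\frac{2R}t .
$$

Lemma 3(c) now gives (a) and (b).

For (c), all coordinates of $y$ have absolute value at least one. Put $r=|y_i|$. Choose a negative partition with $\{i\}$ as a block, having two blocks if $j$ is even and three if $j$ is odd. In the latter case, $e\ge2r+1$. In both cases, Lemma 3 gives $k(\mathbf 1)+k(y)\ge r-1$. Adding $(r-1)k(\mathbf 1)\ge-(r-1)$ yields $rk(\mathbf 1)+k(y)\ge0$. ∎

### Proof of Proposition 1

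By Lemma 4(a), two orthants with positive deficits differ in exactly one sign. The cube contains no triangle, so there are at most two such orthants.

Let $Z$ contain, for each of them, one point $x$ at which the deficit is attained. For $x\in Z$, write $\alpha_x=-k(x)$, so that $0<\alpha_x\le V(x)$. If $Z$ is empty, (4) is immediate. Otherwise, fix $y\in A$ and put $j_x=|D(x,y)|$. We must prove

$$
k(y)\ge\sum_{x\in Z}(j_x-1)\alpha_x . \tag{6}
$$

When $|Z|=2$, the two values of $j_x$ differ by one. If $j_x=0$ for some $x$, then (6) reads $k(y)\ge-\alpha_x$, which holds by definition. If the smallest $j_x$ is $1$, then (6) reads $k(y)\ge0$ when $|Z|=1$, which again holds by definition. When $|Z|=2$, it follows from Lemma 4(a) applied to $y$ and the other point of $Z$.

Assume from now on that $j_x\ge2$ for all $x\in Z$, and put $t_x=(V(y)/V(x))^{1/j_x}$. If $\Pi(x)>0$, then $\varphi^-(x)\le h(x)-V(x)=-\alpha_x$. Lemma 3(a), with $j_x$ blocks, and the arithmetic–geometric mean inequality give

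$$
\varphi^-(y)\ge(j_x-1)\alpha_x+j_xt_xV(x). \tag{7}
$$

If $\Pi(x)<0$, the same statements hold with $\varphi^+$ in place of $\varphi^-$. Note that (7) is valid for any $y\in A$ with $|D(x,y)|\ge1$.

We claim that

$$
h(y)\ge\sum_{x\in Z}(j_x-1)\alpha_x+\min\Bigl\{V(y),\ \sum_{x\in Z}j_xt_xV(x)\Bigr\}. \tag{8}
$$

If $|Z|=2$, the two points have products of opposite signs, and (8) follows by adding the two versions of (7).

If $Z=\{x\}$, normalize $x=\mathbf 1$ and drop the subscripts. When $V(y)\le1$, we have $jt\ge2V(y)$, so (8) follows from (7) and $\varphi^+(y)\ge-V(y)$. When $V(y)>1$, Lemma 4(b) and $\varphi^+(\mathbf 1)\ge1$ give

$$
\varphi^+(y)+(j-1)\varphi^+(\mathbf 1)\ge j-1 .
$$

Lemma 3(a) gives $\varphi^-(y)+(j-1)\varphi^-(\mathbf 1)\ge jt$. Adding these and using $h(\mathbf 1)=1-\alpha$ yields $h(y)\ge(j-1)\alpha+jt$. This proves (8).

If the minimum in (8) is $V(y)$, then (6) follows. Otherwise, $V(y)>\sum_xj_xt_xV(x)$. In that case $t_x^{j_x}>t_x$, and hence $V(y)>V(x)$, for each $x\in Z$. Choose $x^*\in Z$ with the smallest $t_x$. Lemma 4(a) and $k(x^*)<0$ give

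$$
k(y)\ge\frac{V(y)}{t_{x^*}}-V(x^*)\ge\sum_{x\in Z}j_xV(x)-V(x^*)\ge\sum_{x\in Z}(j_x-1)V(x).
$$

Since $V(x)\ge\alpha_x$, this proves (6). ∎

### Proof of Theorem 1

The upper bound is (1). For the lower bound, split any atom at zero between two small values of opposite signs so that $\mathbb P(X_i>0)=p_i$. Then approximate each variable in $L^d$ by a simple variable with the same sign. By Lemma 2, we may work in the setting of Section 3.1.

After changing signs and relabelling, $\mathbb P(X_i<0)=q_i$. Put $Q=q_2+\dots+q_d$. If $q_1+Q\ge1$, then $\delta_s(p)\ge1$ for all $s$, and (5) gives $\Delta\ge B$. The case $Q=0$ is trivial. We therefore assume $Q>0$ and $q_1+Q<1$.

Let $s^+=(1,1,\dots,1)$ and $s^-=(-1,1,\dots,1)$, and write $\alpha=\alpha_{s^+}$ and $\beta=\alpha_{s^-}$. Any other $s$ has $s_i=-1$ for some $i\ge2$, and so $\delta_s(p)\ge q_1+1-q_i\ge1$. Since $\delta_{s^\pm}(p)\ge q_1+Q$, inequality (5) yields

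$$
B-\Delta\le(\alpha+\beta)(1-q_1-Q). \tag{9}
$$

Let $n(y)$ be the number of negative coordinates among $y_2,\dots,y_d$. We claim that there is $\eta\in\{-1,1\}$ such that

$$
h(y)\ge(\alpha+\beta)\,n(y)\qquad\text{for all }y\in A\text{ with }\eta y_1>0. \tag{10}
$$

Since $h\ge0$, we may assume $n(y)\ge1$ and $\alpha+\beta>0$.

If $\beta=0$, take $\eta=-1$. Then $|D(y,s^+)|=n(y)+1\ge2$, so $y$ lies in no orthant with a positive deficit. All terms in (4) are therefore nonnegative, and $h(y)\ge k(y)\ge\alpha\,n(y)$. If $\alpha=0$, the same argument applies with $\eta=1$.

Suppose that $\alpha,\beta>0$. Let $x$ and $x'$ attain these deficits, and put $z=x_2\cdots x_d$ and $z'=x_2'\cdots x_d'$. Applying (7) to the point $(x_1,y_2,\dots,y_d)$ and using separability, we obtain

$$
\begin{aligned}
\varphi^-(y)&=\varphi^-(x_1,y_2,\dots,y_d)+\varphi^-(y_1,x_2,\dots,x_d)-\varphi^-(x)\\
&\ge(n(y)-1)\alpha-y_1z+\alpha .
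\end{aligned}
$$

In the same way, $\varphi^+(y)\ge n(y)\beta+y_1z'$. Hence $h(y)\ge(\alpha+\beta)n(y)+y_1(z'-z)$. Choosing $\eta$ with $\eta(z'-z)\ge0$ proves (10).

Since $\mathbb P(\eta X_1>0)\ge q_1\ge q_i$, there is a coupling $Y$ with $\{Y_i<0\}\subseteq\{\eta Y_1>0\}$ for all $i\ge2$. By (10) and $h\ge0$,

$$
\Delta=\mathbb E[h(Y)]\ge(\alpha+\beta)\,\mathbb E[n(Y)]=(\alpha+\beta)Q .
$$

Together with (9), this gives $B\le\Delta(1-q_1)/Q$, as required.

For equality, make the same sign changes and relabelling, and let $X_i$ be Bernoulli with $\mathbb P(X_i=0)=q_i$. The Fréchet bounds give $M=B=1-q_1$ and $m=\max\{0,1-q_1-Q\}$. Thus $\Delta=c(p)B$. The last assertion of the theorem follows from (2). ∎

### Proof of Theorem 2

Suppose that $F_1,\dots,F_n$ are centred, where $n\in\{2,3\}$. Approximate all variables in $L^d$ by simple ones and recentre the first $n$. Then add a small independent symmetric two-point variable to remove any atom at zero. By Lemma 2, we may work in the setting of Section 3.1.

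**Reduction to $n+1$ atoms.** Let $\Gamma\subseteq A$ be the support of an absolutely comonotonic coupling. Any $x,y\in\Gamma$ satisfy $|x|\le|y|$ or $|y|\le|x|$. The law of the coupling belongs to the polytope of probability vectors $w$ on $\Gamma$ such that

$$
\sum_xw_xx_i=0,\qquad i=1,\dots,n .
$$

Write $K=\sum_xw_xk(x)$ and $I=\sum_xw_xV(x)$. By (3) and linearity, it suffices to show, at every vertex $w$ of this polytope, that $K\ge0$ if $n=3$ and that $9K+I\ge0$ if $n=2$. A vertex has at most $n+1$ atoms. Fix a vertex $w$, and assume $K<0$, since otherwise there is nothing to prove.

**The atoms form a tree.** For $i\le n$, let $\mu_i=\sum_{x_i>0}w_xx_i=\sum_{y_i<0}w_y|y_i|$, which is positive. The classical decomposition of a centred law into centred two-point laws (see Pinelis, 2009) takes here the form

$$
\mu_iK=\sum_{x_i>0>y_i}w_xw_y\bigl(|y_i|\,k(x)+|x_i|\,k(y)\bigr).
$$

Some term must be negative. By Lemma 4(c), the corresponding atoms satisfy $D(x,y)=\{i\}$. Moreover, $k$ is negative at one or both of them. Join these two atoms by an edge of *direction* $i$.

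This gives $n$ edges with distinct directions. They contain no cycle, because going around a cycle would change some sign exactly once. Hence there are exactly $n+1$ atoms, and the edges form a spanning tree.

If $a$ is a leaf whose edge has direction $i$, then every other atom has the opposite sign in coordinate $i$. The mean constraint becomes

$$
w_a|a_i|=\sum_{x\ne a}w_x|x_i| . \tag{11}
$$

The tree is either a path with three edges or a star. For $n=2$, it is a star with two leaves.

**The path.** Let the atoms be $a,x,y,b$, in this order. If $k(a)<0$, Lemma 4(a) gives $k(y)>0$ and $k(b)>0$, contrary to the choice of the edge $yb$. Hence $k(a)\ge0$, and so $k(x)<0$. By symmetry, $k(y)<0$.

Let $i$ be the direction of the edge $ax$. Then $i\in D(a,y)$ and $|D(a,y)|=2$. Lemma 4(c) and (11) give

$$
w_ak(a)\ge\frac{w_a|a_i|}{|y_i|}\bigl(-k(y)\bigr)\ge-w_yk(y).
$$

Similarly, $w_bk(b)\ge-w_xk(x)$. Thus $K\ge0$, a contradiction.

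**The star.** Let $o$ be the centre, and let $a$ be a leaf with the smallest vector of absolute values among the leaves. Normalize $a=\mathbf 1$, and relabel so that its edge has direction $1$. Let $L$ be the set of the other $n-1$ leaves, and put $w_L=\sum_{b\in L}w_b$ and $r=|o_1|$. By (11),

$$
w_a\ge rw_o+w_L . \tag{12}
$$

If $b\in L$ has direction $i$, its negative coordinates are $1$ and $i$, and $|b|\ge\mathbf 1$. Lemma 3(b) gives $k(a)+k(b)\ge|b_i|+1$. By (11),

$$
w_b|b_i|\ge w_a+w_o|o_i|,\qquad\text{so}\qquad w_b\bigl(k(a)+k(b)\bigr)\ge w_a+w_o|o_i|+w_b . \tag{13}
$$

Suppose first that $|o|\le\mathbf 1$. Using (12), (13), $k(a)\ge-1$ and $k(o)\ge-V(o)\ge-|o_2|$, we find

$$
\begin{aligned}
K&=\sum_{b\in L}w_b\bigl(k(a)+k(b)\bigr)+(w_a-w_L)k(a)+w_ok(o)\\
&\ge(w_a+w_o|o_2|)-w_a-w_o|o_2|=0,
\end{aligned}
$$

a contradiction.

Hence $|o|\ge\mathbf 1$. Lemma 3(d) gives $k(a)+k(o)\ge-r-1$, and (12) gives $w_a-w_L-w_o\ge0$. Therefore

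$$
\begin{aligned}
K&=\sum_{b\in L}w_b\bigl(k(a)+k(b)\bigr)+w_o\bigl(k(a)+k(o)\bigr)+(w_a-w_L-w_o)k(a)\\
&\ge(n-1)(w_a+w_o)+w_L-(r+1)w_o-(w_a-w_L-w_o)\\
&=(n-2)w_a+(n-1-r)w_o+2w_L .
\end{aligned}
\tag{14}
$$

For $n=3$, this is nonnegative by (12). The resulting contradiction proves (a).

**The constant $8/9$.** Let $n=2$, $L=\{b\}$ and $u=|o_2|\ge1$. By (14), and since all coordinates of the three atoms have absolute value at least one,

$$
K\ge(1-r)w_o+2w_b,\qquad I\ge w_a+ru\,w_o+w_b|b_1||b_2| .
$$

By (12) and (13), $w_a\ge rw_o$ and $w_b|b_2|\ge(r+1)w_o$.

If $|b|\ge|o|$, then $|b_1|\ge r$ and $I\ge r(r+3)w_o$. Hence

$$
9K+I\ge\bigl(9(1-r)+r(r+3)\bigr)w_o=(r-3)^2w_o\ge0 .
$$

If $|b|\le|o|$, then $w_b\ge rw_o/u$ and $I\ge r(2+u)w_o$. Hence

$$
9K+I\ge rw_o\left(u+\frac{18}u-7\right)\ge rw_o\bigl(2\sqrt{18}-7\bigr)>0 .
$$

This proves (b).

Example 2 shows that the constant in (b) is optimal and that one centred marginal does not suffice. The construction in the next proof shows that the constant in (a) is optimal. ∎

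### Proof of Theorem 3

All pairs lie in the triangle by (1) and Theorem 2(a). Conversely, every interior point has the form $(\lambda_1+\lambda_3,\lambda_2+\lambda_3)$, with $\lambda_1,\lambda_2,\lambda_3>0$ summing to one.

For small $\varepsilon>0$ and $\ell=1,2,3$, let each $X_i$ be at *level* $\ell$ with probability $\varepsilon^\ell$, in which case $|X_i|=(\lambda_\ell\varepsilon^{-\ell})^{1/d}$. Otherwise, let $X_i=0$. At level $1$, all variables are positive. At level $2$, only $X_1$ is negative. At level $3$, every variable has a fair sign. Then $\mathbb E|X_i|^d=1$ for all $i$, and $B=1$.

Consider any coupling. The event that the variables are at levels $\ell_1,\dots,\ell_d$, not all equal, contributes to the expected absolute product at most

$$
\varepsilon^{\max_i\ell_i-(\ell_1+\dots+\ell_d)/d}\le\varepsilon^{1/d}.
$$

The event that all variables are at level $\ell$ contributes at most $\lambda_\ell$ in absolute value. On this event, the product is positive if $\ell=1$ and negative if $\ell=2$. Therefore

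$$
M\le\lambda_1+\lambda_3+3^d\varepsilon^{1/d},\qquad -m\le\lambda_2+\lambda_3+3^d\varepsilon^{1/d}.
$$

For a matching lower bound on $M$, let all variables be at level $1$ on a common event and at level $3$ on another. On the latter, choose the sign vector uniformly among those with product $1$. Place the $d$ level-$2$ events disjointly in the remaining part of the probability space. This coupling has expected product $\lambda_1+\lambda_3$. Interchanging levels $1$ and $2$, and using sign vectors with product $-1$ at level $3$, gives $-m\ge\lambda_2+\lambda_3$.

Finally, $\mathbb E[X_i]=O(\varepsilon^{1-1/d})$. By Lemma 2, centring the marginals changes $m$, $M$ and $B$ by amounts that vanish as $\varepsilon\to0$. For the centred marginals, $(M/B,-m/B)$ thus converges to $(\lambda_1+\lambda_3,\lambda_2+\lambda_3)$. ∎
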